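# Compressing O-Minimal Concept Classes to VC-Dimension Many Points with Finite Additional Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many sample points a compression scheme must keep when it may also keep a fixed finite amount of additional information. We answer this for concept classes definable in an o-minimal expansion of the real field. These include all semialgebraic classes and all neural networks of fixed architecture with ReLU, sigmoid, softmax or GELU units. If such a class has Vapnik-Chervonenkis dimension $d$, then $d$ unlabeled points suffice. If the hypothesis must belong to the class, then $d+1$ points suffice. Both numbers are optimal in the worst case for every $d\ge1$. On each sample, $d$ can be replaced by the size of the largest shattered subset of that sample.

The additional information is independent of the sample size, but depends on the formula defining the class. For unrestricted classes the best known bound is quadratic in $d$, and hypotheses from the class can require exponentially many points. We do not settle the sample compression conjecture for unrestricted classes.

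## 1 INTRODUCTION

Littlestone and Warmuth [LW86] showed that a concept class is learnable if the labels of every sample can be recovered from a short subsample, the *kernel*, together with an element of a finite set $Q$. The two resources enter their bound differently. With kernel size $k$ and sample size $m$, the probability of error greater than $\epsilon$ is at most

$$|Q|\binom mk(1-\epsilon)^{m-k}. \tag{1}$$

Thus $|Q|$ is a constant factor, while $k$ is an exponent of $m$, like the Vapnik-Chervonenkis dimension in [BEHW89]. In the geometric examples of [LW86], the kernel was never larger than the dimension. That paper left open how the two quantities are related.

For arbitrary classes of dimension $d$, Moran and Yehudayoff [MY16] obtained size $2^{O(d)}$. Cai et al. [C+26] obtained $O(d^2\log^2d)$, and subsequent improvements to $O(d^2)$ are reported in [HS26]. A linear bound is conjectured [FW95].

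A scheme is *proper* if its hypotheses belong to the class. Chernikov [Ch26] constructed proper schemes of size $2^{O(d)}$. Hanneke and Shaeiri [HS26] showed that proper schemes can need $2^{\Omega(d)}$ points, however large the finite set $Q$ is.

The closest earlier result for geometric classes is due to Johnson and Laskowski [JL10]; see also [BL98] and [ADHMS16]. For a class definable in an o-minimal structure, they give an improper scheme with finite additional information whose kernel size is the number of parameters. That number can be arbitrarily larger than the dimension. It also stays the same when the data lie in a part of the domain on which the class is simple.

We prove that the dimension itself suffices for every o-minimal class. In fact the kernel can always be taken to be a shattered subset of the sample. One further point makes the scheme proper. The construction has three steps.

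(S1) Express the indicator of the set of consistent parameters as a linear combination of terms, each involving only a shattered subset of the sample.

(S2) Show that one of these terms, together with finite additional information, determines a curve of parameters that is eventually consistent with the whole sample.

(S3) Keep the sample point whose label is the last to settle along this curve. It determines a consistent parameter on the curve.

Step (S1) is the standard linear-algebra proof of Sauer's lemma ([FP83], [Sm97]). The main work is (S2). The number of terms grows with the sample and the terms cancel one another, yet the reconstruction sees only one of them.

**Notation.** We fix an o-minimal expansion of the real field. This means a structure on $(\mathbb R,<,+,\cdot)$ in which every definable subset of $\mathbb R$ is a finite union of points and intervals. *Definable* means first-order definable in this structure, with real constants allowed. The structure may contain the exponential function [W96] and the Gaussian error function [Sp99], which covers the networks mentioned in the abstract.

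A *definable class* is a family $C=\{c_w:w\in W\}$ of functions $X\to\{0,1\}$ such that the nonempty sets $X\subseteq\mathbb R^p$ and $W\subseteq\mathbb R^n$ and the map $(w,x)\mapsto c_w(x)$ are definable. A finite subset of $X$ is *shattered* if $C$ realizes all its labelings. The largest size $d$ of a shattered set is the *dimension* of $C$, and it is finite [La92]. For a sequence $\bar x=(x_1,\dots,x_m)$, let $d(\bar x)\le d$ be the largest size of a shattered set of its points. We write $[N]=\{1,\dots,N\}$.

## 2 THE COMPRESSION SCHEME

A compression scheme with additional information $Q$ is a pair of maps $\kappa,\rho$ with the following properties, for every nonempty finite sample $\bar x$ labeled by a concept $\xi\in C$.

(C1) $\kappa$ returns an element $q\in Q$ and a subsequence $K$ of the labeled sample.

(C2) $\rho(q,K,x_i)=\xi(x_i)$ for every point $x_i$ of the sample.

The finite set $Q$ is the same for all samples. The *kernel size* is the maximum length of $K$. The scheme is *unlabeled* if $\rho$ ignores the labels in $K$. It is *proper* if $\rho(q,K,\cdot)$ always belongs to $C$.

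**Theorem 2.1:** Every definable class has an unlabeled compression scheme with finite additional information in which the kernel always consists of distinct points forming a shattered set. In particular, the kernel of $\bar x$ has at most $d(\bar x)$ points. The map $\rho$ is definable.

We first state the result behind (S2). A *grouping over $\mathbb R^n$* consists of a nonempty definable set $B$ and a relation $b\sim_w b'$ on $B$ for each $w\in\mathbb R^n$. We require that the relation be definable jointly in $(w,b,b')$, and symmetric and transitive for each $w$. An element $b$ is *present* at $w$ if $b\sim_w b$. The present elements fall into equivalence classes, which we call *groups*.

A *weighting* is a function $a:B\to\mathbb R$ with finite support. The weight of a group $G$ is $a(G)=\sum_{b\in G}a(b)$. We write

$$a[w,b]=\sum_{b'\sim_w b}a(b')$$

for the weight of the group of $b$ at $w$; this is zero if $b$ is absent. The weighting is *visible at $w$* if some group at $w$ has nonzero weight. It is *visible* if it is visible at some $w$.

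**Theorem 2.2:** For every grouping over $\mathbb R^n$ there are finitely many pairs of definable maps

$$\gamma_j:B\times\mathbb R\to\mathbb R^n,\qquad \beta_j:B\times\mathbb R\to B\qquad(j\in[r])$$

with the following property. For every visible weighting $a$, there are an element $b$ of the support of $a$ and an index $j$ such that

$$a[\gamma_j(b,t),\beta_j(b,t)]\ne0\quad\text{for all sufficiently large }t.$$

The maps are fixed before $a$ is chosen, and the support of $a$ may have any finite size. We prove Theorem 2.2 in the next section.

**Proof of Theorem 2.1:** For a tuple $J$ of points of $X$, let

$$\chi_J(w)=\prod_{x\in J}c_w(x)\qquad(w\in W),$$

where the empty product is $1$. Let $B$ be the set of tuples of length at most $d$. We code it as a definable set by recording the length and padding with a fixed point. Put $J\sim_wJ'$ if $w\in W$ and $\chi_J(w)=\chi_{J'}(w)=1$. There is one group at each $w\in W$ and none elsewhere.

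Take the maps of Theorem 2.2 for this grouping, and let $Q=[r]$. Wherever $\gamma_j$ has a value outside $W$, replace it by a fixed element of $W$. This preserves the conclusion of the theorem, since nothing is visible outside $W$.

Now consider a sample labeled by $\xi$, and let $Y$ be its set of points. The function

$$f(w)=\prod_{x\in Y,\ \xi(x)=1}c_w(x)\prod_{x\in Y,\ \xi(x)=0}\bigl(1-c_w(x)\bigr)$$

is $1$ at the parameters consistent with the sample and $0$ on the rest of $W$. Expanding it gives a linear combination of the $\chi_J$ with $J\subseteq Y$. We list each such $J$ in order of first occurrence in the sample.

Suppose $J$ is not shattered. Some labeling $\sigma$ of $J$ is then unrealizable, so

$$\prod_{\sigma(x)=1}c_w(x)\prod_{\sigma(x)=0}\bigl(1-c_w(x)\bigr)=0\qquad\text{for all }w\in W.$$

In this identity $\chi_J$ has coefficient $\pm1$, and all other terms come from proper subsets of $J$. We can therefore eliminate $\chi_J$. Repeating this gives

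$$f=\sum_{J\subseteq Y,\ J\text{ shattered}}a(J)\,\chi_J\qquad\text{on }W.$$

Regard the coefficients as a weighting of $B$. The group at $w\in W$ has weight $f(w)$. The weighting is visible because $\xi\in C$. Theorem 2.2 gives a shattered $J\subseteq Y$ and an index $j$ such that

$$c_{\gamma_j(J,t)}\text{ is consistent with the sample for all sufficiently large }t. \tag{2}$$

Let $\kappa$ return the first such pair $(j,J)$, in a fixed order on indices and sets of sample positions. Define

$$\rho(j,J,x)=\lim_{t\to\infty}c_{\gamma_j(J,t)}(x).$$

The limit exists because a definable two-valued function of $t$ is eventually constant. It is definable in $(J,x)$, and (2) gives (C2). □

**Remark:** Definable sets are Borel, so $\rho$ meets the measurability requirement of [LW86]. The theorem also applies to the restriction of $C$ to an arbitrary subset of $X$, definable or not. The kernel size is then at most the dimension of the restricted class.

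## 3 FINDING A CURVE FROM ONE TERM

We use four standard facts, all found in [vdD98].

(O1) In a definable family of subsets of $\mathbb R$, the number of boundary points of a member is bounded by a constant.

(O2) Definable sets have a geometric dimension, written $\dim$, with $\dim\emptyset=-\infty$. Nonempty finite sets have dimension $0$ and intervals have dimension $1$. The dimension of a finite union is the maximum of the dimensions. In a definable family $(A_v)$, the set $D_e=\{v:\dim A_v=e\}$ is definable, and $\{(v,y):v\in D_e,\ y\in A_v\}$ has dimension $\dim D_e+e$. Definable bijections preserve dimension.

(O3) The domain of a definable function has a finite cylindrical cell decomposition such that the function is continuous on each cell. Every cell is definably homeomorphic to some $\mathbb R^e$.

(O4) Every definable family of nonempty sets has a definable choice function.

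We also need a function that tends to zero faster than every member of a given family. This is a case of the cofinal curves of [ATW21]. We include the short proof.

**Lemma 3.1:** Let $h:D\times\mathbb R\to(0,\infty)$ be definable. There is a definable $\eta:\mathbb R\to(0,\infty)$ such that, for each $v\in D$, we have $\eta(t)<h(v,t)$ for all sufficiently large $t$.

**Proof:** By (O3), $D$ is a finite union of cells $D_i$ with continuous definable functions $\tau_i:D_i\to\mathbb R$ such that $h$ is continuous on $\{(v,t):v\in D_i,\ t>\tau_i(v)\}$. Let $\psi_i$ be a definable homeomorphism from $D_i$ onto a Euclidean space. The set

$$D_i(t)=\{v\in D_i:\|\psi_i(v)\|\le t,\ \tau_i(v)+1\le t\}$$

is compact. If it is nonempty, $h(\cdot,t)$ has a positive minimum on it. Let $\eta(t)$ be half the least of these minima, or $1$ if all the sets are empty. Each $v\in D_i$ lies in $D_i(t)$ for all large $t$. □

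**Proof of Theorem 2.2:** We use induction on $n$. If $n=0$, a group of nonzero weight contains an element $b$ of the support, so $\beta(b,t)=b$ works.

For $n\ge1$ we sweep along the last coordinate and record the jumps in weight. Induction on coordinates is also used in [JL10], and the jumps are analogous to the local indices of constructible functions [Sc91]. To define a jump, we must decide which group on the right of a point continues a given group on the left. The decision must not depend on the weighting, and each element of $B$ must follow it at all but finitely many points. We make the decision by comparing dimensions.

Write $w=(u,s)$, with $u\in\mathbb R^{n-1}$ and $s\in\mathbb R$. After reparametrizing $s$ by a definable bijection between $\mathbb R$ and $(0,1)$, we may assume that no element is present unless $0<s<1$.

*Left, middle and right groups.* At a point $(u,s)$ consider three relations:

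- $b\sim^-b'$ if $b\sim_{(u,s')}b'$ for all $s'<s$ sufficiently close to $s$;
- $b\sim^0b'$ if $b\sim_{(u,s)}b'$;
- $b\sim^+b'$ if $b\sim_{(u,s')}b'$ for all $s'>s$ sufficiently close to $s$.

All three are definable, symmetric and transitive. We call their classes the *left*, *middle* and *right* groups. By o-minimality, on any fixed finite subset of $B$,

$$\sim_{(u,s-\eta)}\text{ equals }\sim^-\quad\text{and}\quad\sim_{(u,s+\eta)}\text{ equals }\sim^+\qquad\text{for all small }\eta>0. \tag{3}$$

Let $L(b)$, $M(b)$ and $R(b)$ be the left, middle and right groups of $b$ at $(u,s)$. Each is taken to be empty if $b$ has no such group. Put

$$G(b)=L(b)\cap M(b)\cap R(b),\qquad H(b)=\bigl(L(b)\cup R(b)\bigr)\setminus G(b).$$

Call $b$ *regular* at $(u,s)$ if $\dim H(b)<\dim G(b)$. A regular element has all three groups. Call $s$ *exceptional* for $(u,b)$ if $b$ has at least one of the three groups at $(u,s)$ but is not regular there.

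*Claim 1. If two regular elements share a left group or a right group, then they share all three groups.*

Let $P$ be the group shared by $b$ and $b'$. Since $G(b)\subseteq P\subseteq G(b)\cup H(b)$, the set $P\setminus G(b)$ has smaller dimension than $P$. The same holds for $P\setminus G(b')$. These two sets cannot cover $P$, so $G(b)$ and $G(b')$ intersect. Transitivity proves the claim.

*Claim 2. Each pair $(u,b)$ has only finitely many exceptional values.*

Suppose not. The exceptional values form a definable set, and they lie in the closure of the set of $s$ at which $b$ is present. Hence there is an open interval $I$ of exceptional values throughout which $b$ is present. Write $G_s,H_s$ for $G(b),H(b)$ at $(u,s)$. We have $b\in G_s$ for $s\in I$. After shrinking $I$, we may assume that $\dim G_s=e\ge0$ is constant. Then $\dim H_s\ge e$ on $I$. By (O2), the sets

$$T=\{(b',s):s\in I,\ b'\in G_s\},\qquad U=\{(b',s):s\in I,\ b'\in H_s\}$$

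satisfy $\dim T=e+1$ and $\dim U\ge e+1$.

For $b'\in B$, let $Z(b')=\{s\in I:b'\sim_{(u,s)}b\}$. The fiber of $T$ over $b'$ is the interior of $Z(b')$. If $(b',s)\in U$, then $Z(b')$ contains an open interval with endpoint $s$, but $s$ is not interior to $Z(b')$.

It follows first that every fiber of $U$ over $B$ is finite. So the projection $U'$ of $U$ to $B$ has dimension at least $e+1$. It follows second that the fiber of $T$ over every $b'\in U'$ contains an interval. Thus $\dim T\ge e+2$, a contradiction. This proves Claim 2.

By (O1), the number of exceptional values is at most a constant $N$. Let $s_i(u,b)$ be the $i$-th smallest one, when it exists. These are definable partial functions.

We now build two groupings over $\mathbb R^{n-1}$, neither depending on $a$. Each yields finitely many pairs of maps. One of the two collections will work for any visible $a$.

*Case A. At some $(u,s)$, some right group has nonzero weight.*

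Let $B'=B\times[N]\times\{+,-\}$. At $u$ we assign tags to elements of $B'$ as follows, provided that $s=s_i(u,b)$ exists.

- If $b$ has a right group $R$ at $(u,s)$, then $(b,i,+)$ has the tag $(s,R)$.
- If $b$ has a left group at $(u,s)$ that contains a regular element $b^*$, then $(b,i,-)$ has the tag $(s,R(b^*))$.

The second tag does not depend on the choice of $b^*$, by Claim 1. Untagged elements are absent, and tagged elements are related when their tags are equal. This is a definable relation, so it is a grouping over $\mathbb R^{n-1}$. Give it the weighting $a'(b,i,\pm)=\pm a(b)$.

The total weight of the elements with tag $(s,R)$ is

$$\begin{cases}a(R)-a(L)&\text{if $R$ contains a regular element, whose left group is $L$,}\\ a(R)&\text{if $R$ contains no regular element.}\end{cases} \tag{4}$$

Indeed, in the first case we add the weights of the nonregular elements of $R$ and subtract those of the nonregular elements of $L$. By Claim 1, $R$ and $L$ have the same regular elements, so the result is $a(R)-a(L)$. In the second case every element of $R$ is counted and nothing is subtracted.

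We check that $a'$ is visible. Take $u$ as in the assumption of this case. The set of $s$ such that $a$ is visible at $(u,s)$ is definable, since $a$ has finite support. It is bounded, and by (3) its interior is nonempty. Let $s_0$ be the infimum of that interior. Then $a$ is visible throughout an interval immediately to the right of $s_0$, and nowhere on an interval immediately to its left. By (3), some right group $R$ at $(u,s_0)$ has nonzero weight, while every left group there has weight zero. By (4), the tag $(s_0,R)$ has nonzero weight.

Apply the induction hypothesis to $B'$. Fix one of the resulting pairs of maps, an index $i$ and a sign; there are finitely many such choices. Evaluating the pair on $((b,i,\pm),t)$ gives a point $u(b,t)$ and an element of $B'$. If this element is present at $u(b,t)$, write its tag as $(s(b,t),R)$. Using (O4), choose $\beta(b,t)\in R$, regular whenever $R$ contains a regular element. If the element is absent, put $s(b,t)=1/2$ and $\beta(b,t)=b$. The maps $u,s,\beta$ are definable and do not depend on $a$.

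For one of the choices and some $b$ in the support of $a$, the tag has nonzero weight for all large $t$. By (4), for each large $t$, either the right or the left group of $\beta(b,t)$ at $(u(b,t),s(b,t))$ has nonzero weight. By o-minimality, one of these two alternatives holds for all large $t$.

It remains to step to that side. For $b,b''\in B$, let $h(b,b'',t)$ be the supremum of the numbers $\lambda\in(0,1]$ such that the truth value of

$$b''\sim_{(u(b,t),\,s')}\beta(b,t)$$

is constant for $s'\in(s(b,t)-\lambda,\,s(b,t))$ and constant for $s'\in(s(b,t),\,s(b,t)+\lambda)$. This function is definable and positive. Apply Lemma 3.1 with $D=B\times B$, and put

$$\gamma^\pm(b,t)=\bigl(u(b,t),\ s(b,t)\pm\eta(t)\bigr).$$

For large $t$ we have $\eta(t)<h(b,b'',t)$ for all of the finitely many $b''$ in the support of $a$. Then $a[\gamma^+(b,t),\beta(b,t)]$ is the weight of the right group of $\beta(b,t)$, and $a[\gamma^-(b,t),\beta(b,t)]$ is the weight of its left group. So one of the pairs $(\gamma^\pm,\beta)$ works.

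*Case B. Every right group at every $(u,s)$ has weight zero.*

Then every left group has weight zero too. Otherwise, by (3), $a$ would be visible on an interval of values of $s$, and at an interior point of that interval some right group would have nonzero weight.

Let $B''=B\times[N]\times\{0,-\}$. When $s=s_i(u,b)$ exists, assign tags as follows.

- If $b$ has a middle group $M$ at $(u,s)$, then $(b,i,0)$ has the tag $(s,M)$.
- If $b$ has a left group at $(u,s)$ that contains a regular element $b^*$, then $(b,i,-)$ has the tag $(s,M(b^*))$.

Again Claim 1 shows that the tags are well defined, and equality of tags is a grouping over $\mathbb R^{n-1}$. Put $a''(b,i,0)=a(b)$ and $a''(b,i,-)=-a(b)$.

We show that the tag $(s,M)$ has weight $a(M)$. Elements of the first kind contribute the weights of the nonregular elements of $M$. Now let $L$ be a left group containing a regular element of $M$. Elements of the second kind contribute minus the total weight of the nonregular elements of $L$. Since $a(L)=0$, this equals the total weight of the regular elements of $L$. By Claim 1, the regular elements of these groups $L$ partition the regular elements of $M$. The sum is therefore $a(M)$.

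Since $a$ is visible, so is $a''$. Apply the induction hypothesis to $B''$. As in Case A, each choice of a pair of maps, an index $i$ and a symbol in $\{0,-\}$ gives a point $u(b,t)$, a tag $(s(b,t),M)$ and a definably chosen $\beta(b,t)\in M$, with the same defaults when there is no tag. One of the pairs consisting of $\gamma=(u,s)$ and $\beta$ works.

The maps from the two cases together prove the theorem for $n$. □

## 4 HYPOTHESES FROM THE CLASS

The hypothesis of Theorem 2.1 is a pointwise limit of concepts. To obtain a concept, the reconstruction needs to know how far to follow the curve. One sample point tells it.

**Theorem 4.1:** Every definable class has a proper unlabeled compression scheme with finite additional information in which the kernel of $\bar x$ has at most $d(\bar x)+1$ points. The map $\rho$ is definable.

**Proof:** With the maps of Section 2, define

$$\tau_j(J,x)=\inf\bigl\{t\ge0:\ t'\mapsto c_{\gamma_j(J,t')}(x)\text{ is constant on }(t,\infty)\bigr\}.$$

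This is finite and definable. Choose $j$ and $J$ as in (2), and let $x^*$ be the first sample point that maximizes $\tau_j(J,\cdot)$. The kernel consists of $J$ and $x^*$. The additional information records $j$, the position of $x^*$ in the kernel, and whether $x^*$ belongs to $J$. The reconstruction returns the concept with parameter

$$w=\gamma_j\bigl(J,\ \tau_j(J,x^*)+1\bigr)\in W.$$

On malformed input it returns a fixed concept. At every sample point, $c_w$ equals the limiting label, which is correct by (2). □

Neither theorem can be improved in general, even if $\rho$ may use the labels and need not be measurable.

**Theorem 4.2:** For every $d\ge1$ there is a semialgebraic class of dimension $d$ for which, with any finite additional information, every scheme has kernel size at least $d$ and every proper scheme has kernel size at least $d+1$.

**Proof:** Let $X=[d]\times\mathbb R\times\{0,1\}$ and $W=\mathbb R^d$. Put $c_w(i,x,0)=1$ exactly when $x<w_i$, and $c_w(i,x,1)=1$ exactly when $x\le w_i$. We call $i$ the *block* and $x$ the *location* of a point. Within a block the concepts form a chain, and different blocks are labeled independently. So the dimension is $d$.

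The first bound follows by the usual count. The $dN$ points $(i,x,0)$ with $x\in[N]$ have $(N+1)^d$ labelings. Kernels of size at most $d-1$ from these points give only $O(N^{d-1})$ hypotheses.

Now suppose that a proper scheme has kernel size at most $d$. To a box $\prod_i(l_i,r_i)$ associate the sample that labels each $(i,l_i,0)$ with $1$ and each $(i,r_i,1)$ with $0$. A concept $c_w$ is consistent with this sample exactly when $w$ lies in the box. Fix a large $N$. We will use the $N^{d-1}$ disjoint boxes

$$(l,r)\times(k_2,k_2+1)\times\dots\times(k_d,k_d+1),\qquad k_2,\dots,k_d\in[N],$$

for suitable $l<r$.

For $x\in(0,1)$, consider all kernels that have at most one observation in block $1$, located at $x$ if present, and whose other observations have locations in $[N+1]$. Let $F(x)$ be the set of first coordinates of the parameters reconstructed from these kernels, over all $q\in Q$. This set is finite. Choose $\delta(x)>0$ smaller than the distance from $x$ to every element of $F(x)\setminus\{x\}$.

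As $(0,1)$ is uncountable, there is an integer $\nu$ such that $\delta(x)>1/\nu$ for infinitely many $x$. Choose two such points $l<r$ with $r-l<1/\nu$. The interval $(l,r)$ contains no element of $F(l)\cup F(r)$.

Hence the kernel of each of our samples contains both observations of block $1$. For $d=1$ this is already impossible. For $d\ge2$ it leaves at most $d-2$ other observations, and so $O(N^{d-2})$ possible hypotheses. Each is consistent with at most one of the $N^{d-1}$ samples. This is a contradiction for large $N$. □

## 5 LEARNING BOUNDS

Suppose the sample points are drawn independently from a Borel probability distribution on $X$ and labeled by some $\xi\in C$. Fix $q$ and a set of $k$ sample positions. The hypothesis they determine is independent of the other $m-k$ points. The probability that it has error greater than $\epsilon$ and is consistent with these points is at most $(1-\epsilon)^{m-k}$. Summing over the choices gives (1), as in [LW86]. Since our kernels adapt to the sample, so does the resulting bound.

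**Theorem 5.1:** Let $C$ be a definable class of dimension $d$, and let $m>d+1$. With probability at least $1-\delta$, the concept returned by the scheme of Theorem 4.1 has error at most

$$\frac{(d(\bar x)+1)\ln m+\ln\bigl((d+2)|Q|/\delta\bigr)}{m-d(\bar x)-1}.$$

**Proof:** For $0\le k\le d+1$, put

$$\epsilon_k=\frac{k\ln m+\ln\bigl((d+2)|Q|/\delta\bigr)}{m-k}.$$

The probability that the kernel has length $k$ and the error exceeds $\epsilon_k$ is at most $|Q|m^ke^{-\epsilon_k(m-k)}=\delta/(d+2)$. Sum over $k$. The claim follows because $\epsilon_k$ increases with $k$ and the kernel has length at most $d(\bar x)+1$. □

The kernel size also bounds the number of observations needed when we ask only for a positive probability of success. That number does not grow with the accuracy.

**Theorem 5.2:** Let $C$ be a definable class of dimension $d$. There are a constant $\alpha>0$, depending on $C$, and a randomized rule that sees only $d$ unlabeled sample points, with the following property. For every distribution, every target and every $0<\epsilon<1$, its hypothesis has error at most $\epsilon$ with probability at least $\alpha\bigl(\epsilon/\ln(2/\epsilon)\bigr)^d$.

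**Proof:** Use the scheme of Theorem 2.1. The rule chooses $q\in Q$ and $k\in\{0,\dots,d\}$ uniformly and returns $\rho(q,(x_1,\dots,x_k),\cdot)$. Let $p_{q,k}$ be its probability of success given $q$ and $k$.

By (1), there is an $m\ge d$ of order $\epsilon^{-1}\ln(2/\epsilon)$, with a constant depending on $C$, for which the full scheme has error at most $\epsilon$ with probability at least $1/2$. When it does, some $q$ and some set of at most $d$ positions give error at most $\epsilon$. Therefore

$$\frac12\le\sum_{q,k}\binom mk p_{q,k}\le m^d\sum_{q,k}p_{q,k}.$$

The rule succeeds with probability at least $1/\bigl(2(d+1)|Q|m^d\bigr)$. □

**Remark:** For a fixed semialgebraic class, quantifier elimination shows that $\rho$ can be evaluated with a bounded number of comparisons and arithmetic operations on reals. A valid kernel of least length is found by trying polynomially many candidates. Both schemes therefore run in time polynomial in $m$ in this model of computation.

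## 6 ERRORS IN THE SAMPLES AND REAL-VALUED LABELS

The labels need not come from a concept. Following [DMY16], choose a concept with the fewest mistakes and apply Theorem 4.1 to the observations it labels correctly. If there are none, return a fixed concept. Thus, for a definable class, $d+1$ points and finite additional information determine a concept with the fewest possible mistakes on any labeled sample.

The method also gives exact interpolation of real values. The *pseudo-dimension* of a family of real functions $f_w$ is the dimension of the class of sets $\{(x,y):f_w(x)>y\}$.

**Theorem 6.1:** Let $\{f_w:w\in W\}$ be a definable family of real functions of pseudo-dimension $d$. There is a scheme with finite additional information that, given any finite sample labeled by a member of the family, keeps at most $d+1$ labeled observations and returns a member that agrees exactly with the whole sample.

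**Proof:** Define concepts on $X\times\mathbb R\times\{0,1\}$. Put $c_w(x,y,0)=1$ exactly when $f_w(x)>y$, and $c_w(x,y,1)=1$ exactly when $f_w(x)\ge y$.

A shattered set is shattered by finitely many parameters. On these, each weak inequality is equivalent to a strict inequality with a slightly smaller $y$. So this class has dimension $d$.

Replace each observation $(x,y)$ by $(x,y,0)$ with label $0$ and $(x,y,1)$ with label $1$. Consistency with both means that $f_w(x)=y$. Apply Theorem 4.1. Keep the observations from which the kernel points came, and record in the additional information which of their two copies were used. □

## 7 DISCUSSION AND OPEN PROBLEMS

For o-minimal classes of dimension $d\ge1$ with finite additional information, the worst-case kernel size is exactly $d$, and exactly $d+1$ for proper schemes. The pattern in the geometric examples of [LW86] therefore holds for all of these classes, whatever their number of parameters.

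We have not bounded $|Q|$ in terms of $d$, and so we have not proved the conjecture of [FW95], even for definable classes. In Theorem 4.1 no such bound is possible. Every finite class can be represented as a definable one. By [HS26, Theorem 1(ii)], for every large $d$ and every prescribed $|Q|$, some finite class of dimension $d$ requires proper kernels of size $2^{\Omega(d)}$. Part (i) of the same theorem shows that the assumption of definability cannot be dropped from Theorem 4.1.

Two questions remain. The first is quantitative. Our induction introduces new quantifiers at each coordinate, and we have not estimated $|Q|$. For semialgebraic classes, can $\log|Q|$ be made polynomial in the length of a quantifier-free definition while the kernel size stays $d$?

The second concerns arbitrary classes and improper hypotheses. Does kernel size $O(d)$ always suffice when any finite amount of additional information is allowed? Step (S1) holds for every class, but by the lower bound of [HS26], a general replacement for (S2) would have to produce hypotheses that are not limits of concepts.
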